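\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\vol}{\operatorname{vol}}

\title{A short proof of the error bound for serial correlation
with dynamic backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Xie and Rahnev bounded the error of a total variation constrained
least square estimator for an autoregression with an unknown drifting
background. Their proof uses lasso techniques and variational
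inequalities. We derive the bound from a single comparison of the loss,
in which the fitted changes of the background are held fixed, and two
short lemmas that need only the inequalities of Markov and Hoeffding.
The argument removes a factor $\sqrt s$ from the leading term, where $s$
bounds the number of changes. It also covers explosive sequences and
data-dependent tuning. The original proof relies on three qualifications
that its statement omits: a large sample, no unit root, and a
model-dependent constant. We make them explicit and show that the bound
is false if any one is dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A drifting mean makes neighboring observations look alike, and so does
serial correlation. Separating the two matters in the study of human
reaction times, for example, where learning and fatigue move the mean in
ways that are hard to parametrize. \citet{WXR} proposed to fit both
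effects by least squares while limiting the total variation of the
drift. Their main theorem bounds the $\ell_2$ error of this estimator in
the \textsc{ar}$(1)$ model
\begin{equation}\label{model}
x_i=f_i+\alpha_1x_{i-1}+\varepsilon_i,\qquad i=1,\dots,T,
\end{equation}
where $x_0$ is a known number, the background $f_1,\dots,f_T$ is
deterministic and unknown, and the noise is i.i.d.\ and sub-Gaussian.

The model has $T+1$ unknowns, and the original proof treats it as a
high-dimensional problem. It passes to a penalized program, derives a
cone condition, splits the error into blocks controlled by restricted
eigenvalues, and concludes with a variational inequality.

In this paper, we show that none of these steps is needed.
\emph{The theorem reduces to a regression with two unknowns, in which
the drift is a bounded perturbation.} The resulting proof is
self-contained and gives a sharper bound.

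After reviewing related work, we recall the estimator in
Section~\ref{sec:method}. Section~\ref{sec:theory} states the bounds and
outlines the argument, and Section~\ref{sec:summary} concludes. The
entire proof of the main theorem is in Appendix~\ref{app:main}. The
remaining appendix material only shows that its qualifications are
needed.

\subsection{Related work}

The only earlier proof of the theorem that we know is that of
\citet{WXR}. Our numbering and comments refer to the arXiv version of
that paper. We keep its outer step, which splits off the changes of the
background by the triangle inequality, and replace its Proposition~1 and
Lemmas~1--4. We also prove a lower bound on a $2\times2$ Gram matrix
that the original proof asserts without a quantitative argument.

Our tools come from system identification. Comparing the loss at the
estimator with the loss at another feasible point is the standard basic
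inequality; see \citet[Section~6]{Ziemann}. Bounding a Gram matrix from
below by counting favorable observations is the small-ball method of
\citet{Mendelson}, which \citet{Simchowitz} developed for dynamical
systems. Transferring such a bound from the input to the output through
the model equation is classical \citep{LaiWei}. \citet{Sarkar} analyze
ordinary least squares without drift in the stable, marginally stable
and explosive regimes.

We avoid distinguishing these regimes by using a scale-invariant bound
for scalar self-normalized martingales. \citet{Chen} showed that such a
bound holds for Rademacher noise with no assumption on the predictable
weights. Our Lemma~\ref{lem:noise} is a sub-Gaussian version of their
result, which we prove directly by a union bound.

\section{Total variation constrained estimator}\label{sec:method}

Write $\mu=f_1$, $\Delta_i=f_i-f_{i-1}$,
$\Delta=(\Delta_2,\dots,\Delta_T)$ and $\beta=(\alpha_1,\mu,\Delta)$.
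Let $\cS\subset\mathbb R^2$ be the closed disc of radius $\delta_s$
about the origin. Its diameter is $2\delta_s=2\sqrt{\vol(\cS)/\pi}$. For
a hyperparameter $\delta\ge0$, the estimator
$\hat\beta_T=(\hat\alpha_1,\hat\mu,\hat\Delta)$ is any solution of
\begin{equation}\label{est}
\begin{array}{rl}
\underset{\alpha',\,\mu',\,\Delta'}{\text{minimize}} &
\sum_{i=1}^T\big(x_i-\alpha'x_{i-1}-\mu'-\sum_{k=2}^i\Delta'_k\big)^2\\[6pt]
\text{subject to} & (\alpha',\mu')\in\cS,\quad\norm{\Delta'}_1\le\delta .
\end{array}
\end{equation}
\citet{WXR} write the last constraint with a strict inequality. We close
it so that a solution exists. Our proof applies unchanged to any
solution of the strict version.

\section{Non-asymptotic bounds for \textsc{ar}$(1)$ sequences}
\label{sec:theory}

\subsection{Main insight: hold the fitted changes fixed}

One usually compares $\hat\beta_T$ with the truth $\beta$. Their
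difference has $T+1$ coordinates, and the design is singular on that
space. We compare $\hat\beta_T$ with $(\alpha_1,\mu,\hat\Delta)$
instead. This point is feasible for every $\delta$ and differs from
$\hat\beta_T$ in only two coordinates. Using $\hat\Delta$ in place of
$\Delta$ shifts each residual by at most $\norm{\Delta}_1+\delta$, an
error that the theorem already allows. What remains is a regression on
the previous observation and a constant.

\subsection{Preliminaries}

Throughout, $T\ge2$, $(\alpha_1,\mu)\in\cS$, and $\Delta$ has at most
$s$ non-zero entries ($s\ge1$), each at most $\delta_0$ in absolute
value. This includes the parameter space of \citet{WXR}, in which there
are exactly $s-2$ changes. Put $y=(x_0,\dots,x_{T-1})$,
$\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$, $\one=(1,\dots,1)$
and
\[
\rho_T=\sqrt{\log(2T)/T}.
\]

The noise has mean zero and variance $\sigma_0^2>0$, and
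$Ee^{\lambda\varepsilon_1}\le e^{\lambda^2K^2/2}$ for all real
$\lambda$. Fix $c\in(0,1)$, depending only on the noise distribution,
such that
\begin{equation}\label{defc}
\pr\big(\varepsilon_2-\varepsilon_1\ge c,\
|\varepsilon_1|\le1/c,\ |\varepsilon_2|\le1/c\big)\ge2c .
\end{equation}
Every small $c$ works, because the left side tends to
$\pr(\varepsilon_2>\varepsilon_1)>0$ as $c\downarrow0$.

We use the inequality of \citet{Hoeffding} in the following form: a sum
of $n$ independent indicators falls below its mean by $cn$ or more with
probability at most $e^{-2c^2n}$.

\subsection{Upper bound}

Theorem~1 of \citet{WXR} states that, for $A_1>1$, $A_2>\sqrt{A_1}$,
$A_3>0$ and any $\delta$,
\begin{equation}\label{original}
\norm{\hat\beta_T-\beta}_2\le
\min\Big\{\tilde C_1\sqrt s\max\{s\delta_0,\delta\},\
2\sqrt{\vol(\cS)/\pi}\Big\}+\delta+\sqrt s\,\delta_0
\end{equation}
with probability at least
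$1-(2T)^{1-A_1}-(2T)^{1-A_2^2/A_1}-2(2T)^{-A_3^2/A_1^2}$, where the
constant $\tilde C_1$ depends on $A_1,A_2,A_3$. Three qualifications
appear only in its proof.
\begin{itemize}
\item[(i)] $T$ is taken large enough for a term of order
$(\log T)^{3/2}/\sqrt T$ to be absorbed into
$\sqrt s\max\{s\delta_0,\delta\}$.
\item[(ii)] A geometric series in $\alpha_1$ is summed, which requires
$|\alpha_1|<1$.
\item[(iii)] $\tilde C_1$ involves the smallest eigenvalue of the
normalized Gram matrix of $y$ and $\one$. It therefore depends on the
noise, on $\alpha_1$ and on the size of the background.
\end{itemize}
We prove the following stronger result.

\begin{theorem}[Upper bound on $\ell_2$ estimation error]\label{thm}
Let $A>0$ and $|1-\alpha_1|\ge\gamma>0$. There is a constant $C$,
depending only on $A$, $\gamma$, $\delta_s$ and the noise distribution,
such that with probability at least $1-(2T)^{-A}$, simultaneously for
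all $\delta\ge0$,
\begin{equation}\label{main}
\norm{\hat\beta_T-\beta}_2\le
\min\Big\{C(s\delta_0+\delta+\rho_T),\ 2\sqrt{\vol(\cS)/\pi}\Big\}
+\delta+\sqrt s\,\delta_0 .
\end{equation}
In particular, taking $A=A_1-1$, the bound \eqref{original} holds with
$\tilde C_1=3C$ and with probability at least $1-(2T)^{1-A_1}$ whenever
\begin{equation}\label{largeT}
\rho_T\le\sqrt s\max\{s\delta_0,\delta\}.
\end{equation}
\end{theorem}

Condition \eqref{largeT} is weaker than (i) by a factor of order
$\log T$, and $\alpha_1\ne1$ is weaker than (ii). The constant does not
depend on $T$, $s$, $\delta_0$, $\delta$ or $x_0$. For bounded
backgrounds, Proposition~\ref{prop:upper} below gives explicit constants
that are free of $\delta_s$ as well.

The original proof also uses $\max_i|f_i|=O(\sqrt{\log T})$ and the
feasibility of $\beta$. Theorem~\ref{thm} needs neither. Since one event
serves all $\delta$, the bound remains valid when $\delta$ is chosen
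from the data, as in the Ljung--Box procedure of \citet{WXR}.

\subsection{Lower bound}

Without qualifications, \eqref{original} is false.
Appendix~\ref{app:examples} shows that it fails at $\alpha_1=1$ and that
$\tilde C_1$ must depend on the noise, even under \eqref{largeT}. The
need for \eqref{largeT} follows from the classical two-point method
\citep[see][Chapter~2]{Tsybakov}. Let $\Phi$ be the standard normal
distribution function.

\begin{proposition}[Lower bound on $\ell_2$ estimation error]
\label{prop:lower}
Let the noise be Gaussian, $3\le s\le T+1$, $\delta_0>0$, $m\ge0$ and
$r=m+(s-2)\delta_0\le\delta_s$. There are two admissible parameters
$\beta^\pm$, with $\alpha_1=0$ and exactly $s-2$ changes, such that
every estimator $\tilde\beta_T$ satisfies
\[
\max_{\beta\in\{\beta^+,\beta^-\}}
\pr_\beta\big(\norm{\tilde\beta_T-\beta}_2\ge r\big)\ge
\Phi\big(-(m\sqrt T+s^{3/2}\delta_0)/\sigma_0\big).
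\]
\end{proposition}

Take $s^{3/2}\delta_0\le\sigma_0$ and $m=\sigma_0\sqrt A\,\rho_T$. An
error of order $s\delta_0+\rho_T$ then has probability at least
$(2T)^{-A/2+o(1)}$, which eventually exceeds any fixed multiple of
$(2T)^{-A}$. In this regime \eqref{main} has the optimal order for
$\delta\le s\delta_0$. Moreover, for large $T$ no estimator satisfies
\eqref{original} at both parameters when
$\sqrt s\max\{s\delta_0,\delta\}$ is a sufficiently small multiple of
$\rho_T$.

\begin{remark}
Theorem~2 of \citet{WXR} asserts a minimax lower bound of constant order
when $s$ is proportional to $T$ and $s\delta_0$ is bounded. That
assertion cannot hold for large $T$. With $s=T$, $\delta_0=T^{-2}$,
$\delta=1/T$ and $\delta_s=1/2$, the bound \eqref{main} is $O(\rho_T)$
uniformly over the parameter space.
\end{remark}

\subsection{Proof outline}

The triangle inequality reduces Theorem~\ref{thm} to a bound on the
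first two coordinates.

\begin{proposition}[Upper bound on the error for $\alpha_1$ and $\mu$]
\label{prop:upper}
Let $T\ge3$, and let $B\ge1$ be an upper bound for $|\alpha_1|$,
$1/|1-\alpha_1|$ and all $|f_i|$. Put $M=28B^3c^{-5/2}$. For any
$\tau>0$, with probability at least
$1-e^{-c^2T/2}-8T^2e^{-\tau^2/(2K^2)}$, simultaneously for all
$\delta\ge0$,
\[
|\hat\alpha_1-\alpha_1|+|\hat\mu-\mu|\le
2M(\norm{\Delta}_1+\delta)+18M^2\tau/\sqrt T .
\]
\end{proposition}

After the comparison with $(\alpha_1,\mu,\hat\Delta)$, two facts are
needed. First, the vector $ay+b\one$ controls $a$ and $b$
(Lemma~\ref{lem:design}). The model equation turns its entries into
values of an affine function at the points $f_i+\varepsilon_i$, and two
separated points determine such a function. Second, the noise is nearly
orthogonal to $y$ and to $\one$ (Lemma~\ref{lem:noise}). Neither fact
requires a bound on the size of the observations.

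\section{Summary}\label{sec:summary}

Holding the fitted changes fixed reduces the main theorem of \citet{WXR}
to a two-parameter regression. This gives an elementary proof, a leading
term of order $s\delta_0+\delta+\rho_T$, and a guarantee for every
$\alpha_1\ne1$ and every rule for choosing $\delta$. We have not treated
the \textsc{ar}$(p)$ extension stated in that paper. Nor have we decided
whether \eqref{original} holds at $\alpha_1=1$ when the constant or the
required sample size may depend on $x_0$, a case that the original proof
also excludes.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm}]
We have $\norm{\hat\Delta-\Delta}_2\le\delta+\sqrt s\,\delta_0$, and the
error in $(\alpha_1,\mu)$ is at most the diameter $2\delta_s$ of $\cS$.
It remains to bound the latter error by $C(s\delta_0+\delta+\rho_T)$.

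Choose $T_0\ge3$ with $e^{-c^2T/2}\le(2T)^{-A}/2$ for all $T\ge T_0$. If
$s\delta_0>1$ or $T<T_0$, then $s\delta_0+\rho_T\ge T_0^{-1/2}$, so any
$C\ge2\delta_s\sqrt{T_0}$ works. Otherwise
$|f_i|\le|\mu|+s\delta_0\le\delta_s+1$, and we apply
Proposition~\ref{prop:upper} with $B=\max\{\delta_s+1,1/\gamma\}$ and
$\tau^2=2K^2(A+3)\log(2T)$. The failure probability is at most
$(1/2+1/T)(2T)^{-A}\le(2T)^{-A}$. Since $\norm{\Delta}_1\le s\delta_0$
and $\tau/\sqrt T=K\sqrt{2(A+3)}\,\rho_T$, this proves \eqref{main}.

Under \eqref{largeT}, each of $s\delta_0$, $\delta$ and $\rho_T$ is at
most $\sqrt s\max\{s\delta_0,\delta\}$, which gives \eqref{original}.
\end{proof}

The proposition rests on two lemmas. Call a random vector
$z\in\mathbb R^T$ \emph{predictable} if each $z_i$ is a function of
$\varepsilon_1,\dots,\varepsilon_{i-1}$. Both $y$ and $\one$ are
predictable.

\begin{lemma}[Lower bound for the two-column design]\label{lem:design}
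In the setting of Proposition~\ref{prop:upper}, with probability at
least $1-e^{-c^2T/2}$,
\[
\sqrt T\,(|a|+|b|)\le M\norm{ay+b\one}_2
\qquad\text{for all }a,b\in\mathbb R .
\]
\end{lemma}

\begin{lemma}[Scale-invariant bound for the noise]\label{lem:noise}
If $z$ is predictable and $\tau>0$, then
$|\ip z\varepsilon|\le3\tau\norm z_2$ with probability at least
$1-4T^2e^{-\tau^2/(2K^2)}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Work on the event where Lemma~\ref{lem:design} holds and
Lemma~\ref{lem:noise} holds for $z=y$ and $z=\one$. This event does not
involve $\delta$. Put $a=\hat\alpha_1-\alpha_1$, $b=\hat\mu-\mu$,
$w=ay+b\one$ and $h_i=\sum_{k=2}^i(\Delta_k-\hat\Delta_k)$, so that
$|h_i|\le\norm{\Delta}_1+\delta$.

The residual vector in \eqref{est} is $\varepsilon+h$ at the feasible
point $(\alpha_1,\mu,\hat\Delta)$, and $\varepsilon+h-w$ at the
minimizer. Hence $\norm{\varepsilon+h-w}_2^2\le\norm{\varepsilon+h}_2^2$,
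which gives
\[
\norm w_2^2\le2\ip w\varepsilon+2\ip wh
\le2\ip w\varepsilon+2\sqrt T(\norm{\Delta}_1+\delta)\norm w_2 .
\]
By Lemma~\ref{lem:noise}, the triangle inequality and
Lemma~\ref{lem:design},
\[
\ip w\varepsilon\le3\tau\big(\norm{ay}_2+\norm{b\one}_2\big)
\le3\tau\big(\norm w_2+2\sqrt T|b|\big)\le9M\tau\norm w_2 .
\]
Thus $\norm w_2\le18M\tau+2\sqrt T(\norm{\Delta}_1+\delta)$, and
Lemma~\ref{lem:design} turns this into the claimed bound on $|a|+|b|$.
\end{proof}

\subsection*{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $\xi_i=f_i+\varepsilon_i$ and $n=\lfloor(T-1)/2\rfloor\ge T/4$. Call
an index $i\in\{1,3,\dots,2n-1\}$ \emph{good} if
$|\xi_{i+1}-\xi_i|\ge c$ and $|\xi_i|\le B+1/c$. These $n$ events are
independent. Each has probability at least $2c$: apply \eqref{defc} to
$(\varepsilon_i,\varepsilon_{i+1})$ if $f_{i+1}\ge f_i$, and to the
reversed pair otherwise. By Hoeffding's inequality, with probability at
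least $1-e^{-c^2T/2}$ there are at least $cn\ge cT/4$ good indices.

On this event, take any $a,b$ and let $w=ay+b\one$. By \eqref{model},
\[
q_i:=w_{i+1}-\alpha_1w_i=a\xi_i+(1-\alpha_1)b,\qquad i=1,\dots,T-1,
\]
and $\norm q_2\le2B\norm w_2$. For a good $i$, put
$r_i=(q_i^2+q_{i+1}^2)^{1/2}$. Then
\[
c|a|\le|q_{i+1}-q_i|\le2r_i,\qquad
|b|\le B|q_i-a\xi_i|\le B\big(r_i+(B+1/c)|a|\big),
\]
so $|a|+|b|\le7B^2c^{-2}r_i$. Squaring and summing over the good
indices, whose pairs are disjoint, gives
$\sqrt{cT/4}\,(|a|+|b|)\le7B^2c^{-2}\norm q_2\le14B^3c^{-2}\norm w_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
For predictable $v$, successive conditioning gives
$E\exp(\lambda\ip v\varepsilon-\lambda^2K^2\norm v_2^2/2)\le1$. Markov's
inequality with $\lambda=\pm\tau/K^2$ yields
\[
\pr\big(\norm v_2\le1,\ |\ip v\varepsilon|>\tau\big)
\le2e^{-\tau^2/(2K^2)} .
\]
Apply this to the $T$ coordinate vectors and to the $T^2$ predictable
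vectors
\[
v^{j,k}=\frac{(0,\dots,0,z_j,\dots,z_T)}{k|z_j|},\qquad
j,k\in\{1,\dots,T\},
\]
with $v^{j,k}=0$ if $z_j=0$. With the stated probability, none of these
$T+T^2\le2T^2$ exceptional events occurs. In particular
$|\varepsilon_i|\le\tau$ for all $i$.

If $z=0$ there is nothing to prove. Otherwise let $j$ be the first index
with $|z_j|\ge\norm z_2/T$, and let
$k=\lceil\norm z_2/|z_j|\rceil\le T$. Then
$\norm z_2\le k|z_j|\le2\norm z_2$, so $\norm{v^{j,k}}_2\le1$ and
\[
|\ip z\varepsilon|\le\sum_{i<j}|z_i\varepsilon_i|
+k|z_j|\,|\ip{v^{j,k}}\varepsilon|
\le\tau\norm z_2+2\tau\norm z_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $f_i=m+\delta_0\max\{s-1-i,0\}$. This background has $s-2$ changes
of size $\delta_0$, with $f_1=r$ and
$\norm f_2\le m\sqrt T+s^{3/2}\delta_0$. Let $\beta^\pm$ have
$\alpha_1=0$ and background $\pm f$, so that the data have law
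$N(\pm f,\sigma_0^2I)$. An estimate with error less than $r$ gives the
correct sign of $\mu=\pm r$. By the Neyman--Pearson lemma, every test
between these two laws errs with probability at least
$\Phi(-\norm f_2/\sigma_0)$ under one of them.
\end{proof}

\section{Additional examples}\label{app:examples}

In both examples $s=3$ and $\delta\le\delta_0$. For a given
$\tilde C_1$, choose $\delta_0>0$ so small that the right side of
\eqref{original} is below $1/2$. The horizon $T$ can then be arbitrarily
large, so \eqref{largeT} holds.

\emph{The constant must depend on the noise.}
Let $\alpha_1=\mu=x_0=0$, $\delta_s=1$ and $\delta=\delta_0/100$, and let
$T\ge200$ be even. Take $f_i=0$ for $i\le T/2$, $f_i=\delta_0$ for
$i>T/2$, and $\varepsilon_i=\pm\delta_0/100$ with equal probabilities.
At the feasible point $(1,0,0)$, the root mean square residual is at
most $(T^{-1/2}+0.02)\delta_0<\delta_0/10$. At a feasible point with
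$|\alpha'|\le1/2$, the $i$th residual is
\[
\big[(1-\alpha')f_i-\mu'\big]
+\Big[\alpha'(f_i-f_{i-1})+\varepsilon_i-\alpha'\varepsilon_{i-1}
-\sum_{k=2}^i\Delta'_k\Big],
\]
where $f_0=\varepsilon_0=0$. The root mean square of the first bracket
is at least $\delta_0/4$, and that of the second is below $\delta_0/10$.
Such a point is never optimal. Hence $|\hat\alpha_1-\alpha_1|>1/2$, and
\eqref{original} fails with probability one.

\emph{The unit root must be excluded.}
Let $\alpha_1=1$, $\mu=0$, $\delta_s=2$, $\delta=0$ and $T\ge3$, with
Gaussian noise. When $x_0=0$, the unconstrained regression of $x_i$ on
$(x_{i-1},1)$ almost surely has a unique solution $(\alpha^*,\mu^*)$.
Also $\alpha^*\ne1$ almost surely, because the numerator of $\alpha^*-1$
is a non-zero polynomial in the noise. Changing $x_0$ translates the
whole path, so the solution becomes
$(\alpha^*,\mu^*+(1-\alpha^*)x_0)$. As $x_0\to\infty$, this point lies
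outside $\cS$ with probability tending to one. By convexity,
$(\hat\alpha_1,\hat\mu)$ then lies on the boundary of $\cS$, at distance
at least $1$ from $(1,0)$. Thus \eqref{original} fails for every
constant that is independent of $x_0$.

\end{document}
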